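\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{CarrySGD: Competing with Every Learning Rate Schedule\\ at the Cost of One SGD Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best learning rate for stochastic gradient descent (SGD) can rise and fall during a run. The standard way to keep up with it provably is to maintain about $\log T$ copies of SGD over $T$ iterations. We show that this overhead can be removed. We introduce CarrySGD: a deterministic method that advances one stream, adjusts its learning rate at the ends of nested episodes, and rolls back part of each episode's movement. On convex losses, its regret is within an absolute constant of the standard SGD bound for every learning rate schedule and every moving comparator at once. An unknown distance to the comparator adds one logarithmic term. A variant adapts on every time window. In dimension $d$, both use one gradient, one projection and $O(d)$ amortized operations per iteration, and $O(d+\log^2T)$ words of memory. We also prove that no rule that only selects the learning rate of projected SGD has such a guarantee.
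\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) \cite{RM51} owes much of its popularity to its low cost: it stores one vector and updates it once per gradient. Its performance depends on a learning rate schedule, and a good schedule depends on the noise level, the distance to the solution, and how quickly the solution moves. These quantities are rarely known, and they may change during a run.

A natural remedy is to try several learning rates side by side. AutoSGD \cite{SBC25} runs three streams and, at the end of each episode, shifts its grid of rates or restarts. Its convergence theorem counts episodes rather than iterations, and rests on conditions that are not verified for the recommended decision process. Its authors ask how many streams one should use. Behind this lies a broader question: \emph{how much extra computation does it take to do as well as the best schedule?}

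For a fixed convex objective, adaptive and parameter-free methods already have the same order of cost as SGD \cite{DHS11,MO14,IHC23}. The difficult case is a changing objective, where the rate must be able to go up as well as down. There the established methods with optimal guarantees maintain on the order of $\log T$ streams, which multiplies both time and memory by $\log T$.

In this work we introduce CarrySGD and use it to show that a constant factor suffices. The method doubles and halves learning rates over episodes, as AutoSGD does, but its episodes are nested like the digits of a binary counter. We prove the following.
\begin{itemize}
\item Selecting the learning rate alone cannot give optimal regret against moving comparators, whatever computation is spent on the selection (Proposition~\ref{prop:rollback}).
\item CarrySGD matches the SGD guarantee of every schedule up to an absolute constant, plus one logarithmic term if the scale of the comparator is unknown (Theorem~\ref{thm:main}). In particular, it has minimax dynamic regret.
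\item With a second decision process, it adapts separately on every time window (Theorem~\ref{thm:window}).
\item Both versions have the running time of one SGD run up to a constant, and its memory up to a constant when $d\ge\log^2T$ (Theorem~\ref{thm:cost}).
\end{itemize}

\noindent\textbf{Related work.}
Regret against moving comparators was studied for gradient descent in \cite{Zin03}. The minimax rate without knowledge of the comparator's movement was obtained in \cite{ZLZ18} with $\Theta(\log T)$ streams. Extensions cover unbounded domains \cite{JC22} and all time windows \cite{DGS15,JOWW17,Cut20}. The closest guarantee to Theorem~\ref{thm:main} is that of \cite{PHMH24}, who attain the optimal switching regret for all segmentations at once, with logarithmic overhead in time and space. Our bound also adapts to the observed gradient norms and to the scale of the comparator. Recent refinements continue to use ensembles \cite{XWZZ26,Agg26}.

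Several authors have sought to reduce the overhead. The methods of \cite{ZXZZ22} need one gradient and one projection per iteration, but still update $\Theta(\log T)$ vectors. In \cite{LH22} the overhead becomes doubly logarithmic, at the price of regret that is only near-optimal. Lazy updates are discussed in \cite{JC22}; on their own, they replace squared gradient norms in the bound by squared norms of block sums, which can be much larger.

Several ingredients of our method are known. Doubling the learning rate and returning to the origin, together with identity \eqref{eq:identity}, comes from the Reward-Doubling algorithm of \cite{SM12}. The test that ends an episode resembles the stationarity diagnostics of \cite{Pfl83,PDF20}. We add the iterates of several learners as in \cite{Cut19,JC22}, and handle constraints as in \cite{CO18,Cut20}. Our first decision process is inspired by the mixing of past posteriors \cite{BW02}. The second uses the Prod update \cite{CMS07,SNL14} along a chain of time scales, in the spirit of \cite{KP11,Cut20}. Storing older information more coarsely is familiar from streaming algorithms \cite{DGIM02}. What is new is an episode structure in which a slow learning rate can be examined rarely and remembered coarsely with only a constant loss in regret.

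\section{Setup}

Let $\K\subseteq\mathbb R^d$ be closed and convex with $0\in\K$, and let $\Pi$ be the Euclidean projection onto $\K$. We allow $\K=\mathbb R^d$. At each iteration $t=1,\dots,T$, where $T\ge2$, the algorithm chooses $x_t\in\K$ and observes a vector $g_t$ with $\|g_t\|\le G$. The vector may depend arbitrarily on the past and on $x_t$. For an interval $I$ of iterations and comparators $u_t\in\K$, define
\[
\Reg_I(u)=\sum_{t\in I}\ip{g_t}{x_t-u_t},\qquad
P_I=\sum_{t,\,t+1\in I}\|u_{t+1}-u_t\|,\qquad
V_I=\sum_{t\in I}\|g_t\|^2 .
\]
If $g_t$ is a subgradient of a convex loss $f_t$ at $x_t$, then $\Reg_I(u)$ bounds $\sum_{t\in I}(f_t(x_t)-f_t(u_t))$. For unbiased stochastic subgradients and nonrandom comparators, the same holds in expectation.

Projected SGD with schedule $\eta=(\eta_t)$ is the iteration
\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi(x_t-\eta_tg_t).
\end{equation}
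If $\K$ lies in the ball of radius $M$ about the origin and $\eta_t>0$, the usual telescoping argument \cite{Zin03} gives $\Reg_{[1,\tau]}(u)\le2B(\eta,u)$, where
\[
B(\eta,u)=M^2\Big(\frac1{\eta_1}+\sum_{t<\tau}\Big|\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big|\Big)
+M\sum_{t<\tau}\frac{\|u_{t+1}-u_t\|}{\eta_t}+\sum_{t\le\tau}\eta_t\|g_t\|^2 .
\]
Our goal is to meet this bound for all $\eta$ and $u$ in a single run, with $g_t$ the gradients observed in that run. The schedule may be chosen in hindsight and may include warmup, decay and cycles. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\section{Automatic learning rate selection with one stream}

We first describe the method at a single time scale, and then show how to run all scales together.

\subsection{A single level}

Let $h_s,\dots,h_{s'}$ be gradients, with $\Delta=\sum_th_t$ and $v=\sum_t\|h_t\|^2$. If $p_{t+1}=p_t-\gamma h_t$, then expanding $\|\Delta\|^2$ gives
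\begin{equation}\label{eq:identity}
\sum_{t=s}^{s'}\ip{h_t}{p_t}=\ip{p_s}{\Delta}-\frac\gamma2\big(\|\Delta\|^2-v\big).
\end{equation}
We call the negative of this loss a \emph{gain}. A run from the origin has positive gain exactly when $\|\Delta\|^2>v$.

Fix a radius $R$. End an episode when $\|\Delta\|$ reaches $10R$ (an \emph{exit}) or $v$ reaches $R^2$ (a \emph{timeout}). Then roll back to the origin, doubling $\gamma$ after an exit and halving it after a timeout. The gains made while doubling pay for the losses made while halving, so a badly chosen $R$ does little harm. A comparator of norm one gains only $O(R)$ per episode, plus $O(R)$ per unit of movement. Once $\gamma$ reaches $1/R$, each exit gains as much. We may therefore add up the iterates for $R=1,2,4,\dots$ and benefit from whichever radius is appropriate.

Two facts make this sum cheap. First, between episode ends all the terms move along the same gradient, so together they form one SGD stream. Second, a level of radius $R$ tolerates errors of order $R$ in its gradient sum. It can therefore be tested about once every $R$ iterations, and its starting point can be stored with a constant number of bits per coordinate.

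\subsection{CarrySGD}

The inputs are $G$, the iteration budget $T$, a guess $r$ for the norm of the comparators, and a ceiling $D\ge r$ on that norm. We take $\varepsilon=r/D$ to be a power of two. In the algorithm and in the proofs, we rescale so that $G=D=1$.

Let $J=\lceil\log_2T\rceil$ and $R_j=2^j$ for $j=0,\dots,J$. Let $\delta$ be the largest power of two not exceeding $d^{-1/2}$. We write $[z]_\lambda$ for $z$ rounded coordinatewise to the nearest multiple of $\lambda$, so that $\|[z]_{\delta R}-z\|\le R/2$.

The stream $y_t$ is unconstrained, and we play $x_t=\Pi(y_t)$. Let $\nu_t$ be the unit vector along $y_t-x_t$, or zero if $y_t=x_t$. The stream is driven by
\begin{equation}\label{eq:h}
h_t=\text{ the vector } g_t-\min\{0,\ip{g_t}{\nu_t}\}\,\nu_t,\ \text{rounded toward zero to multiples of } \varepsilon\delta4^{-J}.
\end{equation}
Without constraints, $x_t=y_t$ and $h_t$ is $g_t$ up to rounding.

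Write $S_t=\sum_{s<t}h_s$. Level $j$ holds a weight $w_j$, a checkpoint $a_j$ of $S$, and a vector $q_j$ that is used only by the second decision process. These stay fixed during each of its episodes. Algorithm~\ref{alg} maintains the invariant
\begin{equation}\label{eq:invariant}
y_t=\sum_{j=0}^Jw_{j,t}\,o_{j,t},\qquad o_{j,t}=-q_{j,t}-\frac{S_t-a_{j,t}}{R_j}.
\end{equation}
A level is tested only when the level below it has just ended an episode, as with a carry in a binary counter. An episode is an \emph{exit} if it ends with $\|S-a_j\|\ge10R_j$, and a \emph{timeout} otherwise. Its \emph{gain} is $\Gamma=-\sum_t\ip{h_t}{o_{j,t}}$, summed over the episode.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State $y,S\gets0$,\quad $Q\gets0$;\qquad for all $j$:\quad $w_j\gets\varepsilon$,\quad $a_j,q_j\gets0$,\quad $Q_j\gets0$
\For{$t=1,\dots,T$}
\State play $x_t\gets\Pi(y)$, observe $g_t$, and form $h_t$ by \eqref{eq:h}
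\State $y\gets y-\gamma h_t$ \Comment{$\gamma=\sum_jw_j/R_j$ is kept as a running sum}
\State $S\gets S+h_t$,\quad $Q\gets Q+\|h_t\|^2$,\quad $k\gets0$
\While{$k\le J$ and ($\|S-a_k\|\ge10R_k$ or $Q-Q_k\ge R_k^2$)} \Comment{end episodes}
\State $y\gets y+w_k\big(q_k+(S-a_k)/R_k\big)$ \Comment{roll back this level's share}
\State $w_k\gets\texttt{decision}(k)$,\quad $k\gets k+1$
\EndWhile
\For{$j=k-1,\dots,0$} \Comment{start new episodes}
\State $a_j\gets[S]_{\delta R_j}$,\quad $Q_j\gets Q$;\qquad window process only:\ $q_j\gets[y]_\delta$
\State $y\gets y-w_j\big(q_j+(S-a_j)/R_j\big)$
\EndFor
\EndFor
\end{algorithmic}
\caption{CarrySGD}\label{alg}
\end{algorithm}

\subsubsection{Two decision processes}

Each level runs its own copy of one of the following processes.

\medskip
\noindent\textbf{The doubling process.}
Here $q_j=0$ throughout. After an exit, set $w\gets\min\{1,2w\}$. After a timeout we halve $w$, subject to a floor that forgets past weights polynomially slowly. Let $p_i$ be the weight used in the level's $i^{\text{th}}$ timeout. After the $n^{\text{th}}$ timeout, set $w$ to
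\begin{equation}\label{eq:floor}
p_n'=\max\Big\{\frac{p_n}2,\ \max_{k\ge0}4^{-k-2}m_k(n)\Big\}.
\end{equation}
Here $m_k(n)$ is the largest $p_i$ in the last two complete blocks of length $2^k$. That is, it is the maximum over $i\ge1$ with $2^k(\lfloor n/2^k\rfloor-2)<i\le2^k\lfloor n/2^k\rfloor$, or zero if there is no such $i$. All weights are powers of two.

\medskip
\noindent\textbf{The window process.}
Here $r=D$. The vector $q_j$ lets level $j$ cancel the position held by slower levels. Let $\beta=2^{-16}$, and let $\lambda_n$ be the largest power of two not exceeding $n^{-2}$. After the level's $n^{\text{th}}$ episode, with gain $\Gamma$, set
\begin{equation}\label{eq:prod}
w\gets\min\Big\{1,\ \lambda_n\big\lceil w(1+\beta\Gamma/R_j)/\lambda_n\big\rceil\Big\}.
\end{equation}

\section{Theory}

We now state our results on regret and computational cost. All proofs are in the appendices.

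\subsection{Why roll back?}

The first result explains why CarrySGD does more than choose a learning rate.

\begin{proposition}\label{prop:rollback}
Let $\K$ be the unit disk in $\mathbb R^2$ and let $\alpha\in(0,1]$. There is a choice of unit vectors $g_t$, depending only on $\alpha$, $x_1$ and $x_t$, such that for every $x_1\in\K$ and all real $\eta_1,\eta_2,\dots$, the iterates \eqref{eq:sgd} satisfy at least one of the following:
\begin{enumerate}
\item[(a)] $\Reg_{[1,T]}(u)\ge\alpha^2T/4$ for a constant comparator $u$;
\item[(b)] $\Reg_{[1,T]}(u)\ge T/2$ for comparators with $P_{[1,T]}\le2\alpha T$.
\end{enumerate}
\end{proposition}

With $\alpha=T^{-1/5}$, either outcome exceeds the minimax rate $\sqrt{T(1+P_{[1,T]})}$ by a factor $\Omega(T^{1/10})$. This applies to every method of the form \eqref{eq:sgd}, including scalar AdaGrad, DoG, and rules based on stationarity diagnostics. For a deterministic rule, the hard gradient sequence can be fixed in advance.

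\subsection{Regret of CarrySGD}

Our main result holds for every gradient sequence bounded by $G$.

\begin{theorem}\label{thm:main}
Run CarrySGD with the doubling process. The following hold simultaneously for all $\tau\le T$, all $M\in[r,D]$, and all comparators $u_t\in\K$ with $\|u_t\|\le M$.
\begin{enumerate}
\item[(a)] For every schedule with $0<\eta_t\le M/G$,
\[
\Reg_{[1,\tau]}(u)\le C\Big(B(\eta,u)+\frac{M^2\log(M/r)}{\min_{t\le\tau}\eta_t}\Big).
\]
\item[(b)] For every partition of $[1,\tau]$ into intervals $I$,
\[
\Reg_{[1,\tau]}(u)\le C\sum_I\Big(\sqrt{A_IV_I}+\frac GMA_I\Big),\qquad
A_I=M^2\Big(1+\log\frac Mr\Big)+MP_I .
\]
\end{enumerate}
\end{theorem}

If $\K$ has known radius and we set $r=M$ equal to it, the logarithm vanishes and (a) reads $\Reg\le C\,B(\eta,u)$. Part (b) with a single interval then gives $O(G\sqrt{\tau(M^2+MP_{[1,\tau]})})$, which is minimax optimal \cite{ZLZ18}. If $r$ is too small, a factor $\sqrt{\log(M/r)}$ appears, as it does for parameter-free methods on static problems \cite{MO14}. This factor does not multiply the movement term. Neither $D$ nor $T$ appears in the bounds, so both can be chosen very conservatively.

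A good total regret still allows poor performance during a particular window. The second decision process rules this out.

\begin{theorem}\label{thm:window}
Run CarrySGD with the window process. For every interval $I=[s,s']\subseteq[1,T]$, all comparators $u_t\in\K$ with $\|u_t\|\le D$, and every $0<\eta\le D/G$,
\[
\Reg_I(u)\le C\Big(\frac{A_I'}{\eta}+\eta V_I\Big),\qquad A_I'=D^2(1+\log s)+DP_I .
\]
In particular, $\Reg_I(u)\le C\big(\sqrt{A_I'V_I}+GA_I'/D\big)$.
\end{theorem}

When $\K$ has radius $D$, this recovers the strongly adaptive rate $O(GD\sqrt{|I|\log T})$ of \cite{JOWW17}. It extends the rate to moving comparators, as in \cite{Cut20}, and has no logarithmic factor when $s=1$.

For stochastic optimization, we obtain a guarantee in terms of individual iterations. The algorithm is not told the smoothness, the noise level, or the drift.

\begin{corollary}\label{cor:stochastic}
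Let $f_1,\dots,f_T$ be fixed convex functions on $\mathbb R^d$ with $L$-Lipschitz gradients and global minimizers $u_t\in\K$, where $\|u_t\|\le M$ and $M\in[r,D]$. Suppose that $\|g_t\|\le G$ and that, given the past, $g_t$ has mean $\nabla f_t(x_t)$ and $\mathbb E\|g_t-\nabla f_t(x_t)\|^2\le\sigma^2$. Then
\[
\frac1{|I|}\sum_{t\in I}\mathbb E\big[f_t(x_t)-\min f_t\big]\le
C\bigg(\sigma\sqrt{\frac A{|I|}}+\Big(L+\frac GM\Big)\frac A{|I|}\bigg).
\]
This holds for the doubling process with $I=[1,\tau]$ and $A=A_I$, and for the window process with any interval $I$, $M=D$ and $A=A_I'$.
\end{corollary}

\subsection{Cost of CarrySGD}

We measure memory in words of $\Theta(\log(dTD/r))$ bits, and charge unit cost for arithmetic on words. As usual, we treat the projection and the gradient correction in \eqref{eq:h} as exact before rounding. Everything kept from one iteration to the next is a finite bit string, so no information is hidden in real numbers.

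\begin{theorem}\label{thm:cost}
With either decision process, Algorithm~\ref{alg} can be implemented exactly using $T$ gradients, $T$ projections, $O(dT)$ further operations, and $O(d+\log^2T)$ words of memory.
\end{theorem}

Reading the gradients already takes $dT$ operations. A standard volume argument gives a lower bound on memory, even for constant comparators.

\begin{proposition}\label{prop:memory}
Let $\K$ be the unit ball and $G=1$. Suppose that a deterministic algorithm computes $x_t$ from $t$ and a $b$-bit state, and always has $\Reg_{[1,T]}(u)\le\mathcal R$ for constant $u$, where $\mathcal R>0$. Then $b\ge d\log_2(T/(2\mathcal R))-1$.
\end{proposition}

Thus regret $O(\sqrt T)$ requires $\Omega(d\log T)$ bits. CarrySGD matches this when $d\ge\log^2T$ and both $d$ and $D/r$ are at most polynomial in $T$. In that regime, competing with every schedule has the same order of time and memory as solving the static problem with a tuned learning rate.

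\section{Discussion}

We presented CarrySGD, which attains the guarantee of the best learning rate schedule at a constant multiple of the cost of SGD. For convex losses, this answers the question of how many streams are needed. One stream is enough if it can roll back using coarse checkpoints, and it is not enough if only its learning rate can change.

Our results have limits. They compare regret bounds, rather than the realized losses of two runs. The running time is amortized, and an occasional iteration costs $O(d\log T)$. We assume a known bound on the gradients. We chose the constants to keep the proofs short and have not tested the method numerically.

Several questions remain. One is whether $O(d)$ time can be achieved at every iteration with the same memory. Another is whether one stream can also adapt to unknown strong convexity on every window. Finally, it would be useful to find decision processes with small enough constants to compete with AutoSGD in practice.

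\appendix

\section{Common lemmas}

Recall that $G=D=1$. The correction in \eqref{eq:h} either does nothing or removes the component of $g_t$ along $\nu_t$, and rounding toward zero cannot increase a norm. Hence $\|h_t\|\le\|g_t\|\le1$. Episodes are nested: a level can end an episode only when all lower levels do.

\begin{lemma}\label{lem:episode}
Over any initial segment of a level-$j$ episode, $\|\sum_th_t\|\le21R_j$ and $\sum_t\|h_t\|^2\le2R_j^2$. Over an exit, $\|\sum_th_t\|\ge9.5R_j$. Over a timeout, $\sum_t\|h_t\|^2\ge R_j^2$.
\end{lemma}

\begin{proof}
If the episode starts at $s$, then $\|a_j-S_s\|\le R_j/2$. This and the stopping test give the last two claims.

We prove the first claim by induction on $j$, regarding single iterations as episodes of level $-1$. Split the segment at the start of the last level-$(j-1)$ episode that it meets. The first part is either empty or was followed by a test that did not end the level-$j$ episode. Its two sums are therefore at most $10.5R_j$ and $R_j^2$. For $j\ge1$, the sums over the second part are at most $21R_{j-1}=10.5R_j$ and $2R_{j-1}^2\le R_j^2$. For $j=0$, both are at most $1$. Adding the two parts proves the claim.
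\end{proof}

In particular, every complete level-$j$ episode lasts at least $R_j$ iterations, and
\begin{equation}\label{eq:count}
\text{at most } 1+V_I/R_j^2 \text{ level-$j$ timeouts end in any interval } I .
\end{equation}

\begin{lemma}\label{lem:comparator}
Let $E$ be an interval inside a level-$j$ episode, and let $\|u_t\|\le M$. Then $-\sum_{t\in E}\ip{h_t}{u_t}\le42R_j(M+P_E)$. If $E$ is the whole episode and $\Delta=\sum_{t\in E}h_t$, the bound improves to $M\|\Delta\|+21R_jP_E$.
\end{lemma}

\begin{proof}
For $E=[s,s']$, summation by parts gives
\[
-\sum_{t\in E}\ip{h_t}{u_t}=-\ip{S_{s'+1}-S_s}{u_{s'}}+\sum_{t=s}^{s'-1}\ip{S_{t+1}-S_s}{u_{t+1}-u_t}.
\]
By Lemma~\ref{lem:episode}, $\|S_{t+1}-S_s\|\le42R_j$ for $t\in E$, and $\|S_{t+1}-S_s\|\le21R_j$ if the episode starts at $s$.
\end{proof}

For the window process we use the notation
\[
y_t^{(j)}=\sum_{k\ge j}w_{k,t}o_{k,t},\qquad z_{j,t}=y_t^{(j+1)}+o_{j,t}.
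\]
Thus $z_{j,t}$ is what $y_t^{(j)}$ would be if level $j$ had weight one.

\begin{lemma}\label{lem:bounded}
Under either process, all weights lie in $(0,1]$ and $\|y_t\|\le43(J+1)$. Under the window process, the following also hold for every $j$.
\begin{enumerate}
\item[(a)] Within a level-$j$ episode, $z_{j,t}$ starts at a point of norm at most $1$ and satisfies $z_{j,t+1}=z_{j,t}-\gamma h_t$ for a constant $\gamma\in[1/R_j,2/R_j]$.
\item[(b)] Over any initial segment of a level-$j$ episode, $|\sum_t\ip{h_t}{o_{j,t}}|\le1145R_j$.
\item[(c)] $\|y_t^{(j)}\|\le43$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the doubling process, the weights lie in $(0,1]$ by construction, and $\|o_{j,t}\|\le21.5$ by Lemma~\ref{lem:episode}.

For the window process we use downward induction on $j$, starting from $y^{(J+1)}=0$. Consider a level-$j$ episode starting at $s$. When Algorithm~\ref{alg} sets $q_j$, its variable $y$ equals $y_s^{(j+1)}$. Hence
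\[
\|z_{j,s}\|\le\|y_s^{(j+1)}-q_j\|+\|S_s-a_j\|/R_j\le1,
\]
and this also holds for $s=1$, where both terms vanish. No higher level changes its parameters during the episode. So (a) holds with $\gamma=1/R_j+\sum_{k>j}w_k/R_k$.

Next, $\|o_{j,s}\|\le\|z_{j,s}\|+\|y_s^{(j+1)}\|\le44$. By \eqref{eq:identity} and Lemma~\ref{lem:episode}, the sum in (b) is at most $(44\cdot21+21^2/2)R_j\le1145R_j$ in absolute value. Thus $|\beta\Gamma/R_j|\le1/2$, and \eqref{eq:prod} keeps $w_j$ in $(0,1]$.

Finally, $\|z_{j,t}\|\le1+2\cdot21=43$ by (a). Since $y_t^{(j)}=(1-w_{j,t})y_t^{(j+1)}+w_{j,t}z_{j,t}$, we obtain (c).
\end{proof}

\begin{lemma}\label{lem:reduction}
For every interval $I$ and all $u_t\in\K$ with $\|u_t\|\le1$,
\[
\Reg_I(u)\le\sum_{t\in I}\ip{h_t}{y_t-u_t}+44\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\tilde g_t$ be the vector in \eqref{eq:h} before rounding. Then $\tilde g_t-g_t$ is a nonnegative multiple of $\nu_t$, and $\ip{\tilde g_t}{\nu_t}\ge0$. Since $x_t=\Pi(y_t)$, we also have $\ip{\nu_t}{x_t-u_t}\ge0$. Therefore
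\[
\ip{g_t}{x_t-u_t}\le\ip{\tilde g_t}{x_t-u_t}\le\ip{\tilde g_t}{y_t-u_t}.
\]
Now $\|\tilde g_t-h_t\|\le\varepsilon4^{-J}$ and $\|y_t-u_t\|\le44(J+1)$. The total rounding error is at most $44\varepsilon$, because $T(J+1)\le4^J$.
\end{proof}

\section{Proofs for the doubling process}

The proof of Theorem~\ref{thm:main} has three steps. We first show that each level keeps most of what it gains on exits. We then charge the comparator's gain to the episodes of the level suggested by the schedule. Finally, we count the episodes in which that level does not gain enough to pay the charge.

\begin{lemma}\label{lem:floor}
The rule \eqref{eq:floor} satisfies $p_n'\ge p_i/(16(n-i+1)^2)$ for all $i\le n$, and $\sum_{n\le N}p_n'\le\frac34\sum_{n\le N}p_n$ for all $N$.
\end{lemma}

\begin{proof}
Choose $k$ with $2^k\le n-i+1<2^{k+1}$. Then
\[
2^k(\lfloor n/2^k\rfloor-2)<i\le n-2^k+1\le2^k\lfloor n/2^k\rfloor,
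\]
so $m_k(n)\ge p_i$. This proves the first claim.

For the second, bound each maximum by a sum. The index $i$ enters $m_k(n)$ for $2^{k+1}$ values of $n$, all at least $i$. The total coefficient of $p_i$ is therefore at most $\frac12+\sum_{k\ge0}2^{k+1}4^{-k-2}=\frac34$.
\end{proof}

Fix $\tau\le T$ and write $V=V_{[1,\tau]}$. Let $X_j$ be the sum of the weights used in the level-$j$ exits that end by time $\tau$.

\begin{lemma}\label{lem:ledger}
$\displaystyle\sum_{t\le\tau}\ip{h_t}{y_t}\le24\varepsilon\sqrt V-42\sum_jR_jX_j$.
\end{lemma}

\begin{proof}
Fix a level and omit its index. Since $q=0$, \eqref{eq:identity} shows that the gain over an initial segment $[s,s']$ of an episode is
\[
\frac1{2R}\Big(\|S_{s'+1}-a\|^2-\|S_s-a\|^2-\sum_{t=s}^{s'}\|h_t\|^2\Big).
\]
By Lemma~\ref{lem:episode}, this is always at least $-\frac32R$, and is at least $48R$ for an exit.

Let $Y$ be the sum of the weights used in the timeouts that end by time $\tau$, and let $w$ be the weight after iteration $\tau$. The level's weighted gain $W=-\sum_{t\le\tau}w_t\ip{h_t}{o_t}$ then satisfies
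\[
W\ge R\big(48X-\tfrac32(Y+w)\big).
\]
Exits raise the weight by at most $X$ in total. By Lemma~\ref{lem:floor}, the net effect of the timeouts is to lower it by at least $Y/4$. Hence $w\le\varepsilon+X-Y/4$, so $Y+w\le4(\varepsilon+X)$ and $W\ge42RX-6\varepsilon R$.

If $R^2>V$, there are no timeouts and we can do better. When $X>0$ we have $w\le2X$, so $W\ge45RX$. When $X=0$ the level is still in its first episode, where $a=S_1=0$, so $W\ge-\varepsilon V/(2R)$. In all cases,
\[
W\ge42RX-6\varepsilon\min\{R,V/R\}.
\]
Now sum over the levels, using \eqref{eq:invariant} and $\sum_j\min\{R_j,V/R_j\}\le4\sqrt V$.
\end{proof}

\begin{proposition}\label{prop:master}
Let $M\in[\varepsilon,1]$ and let $u_t\in\K$ satisfy $\|u_t\|\le M$. For every partition of $[1,\tau]$ into intervals $I$ and all numbers $\rho_I\ge1$,
\[
\Reg_{[1,\tau]}(u)\le C\bigg(M\log\frac M\varepsilon\cdot\max_I\rho_I+\sum_I\Big(\rho_I(M+P_I)+\frac{MV_I}{\rho_I}\Big)\bigg).
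\]
\end{proposition}

\begin{proof}
We may round $M$ up to a power of two, and round each $\rho_I$ down to the largest radius $R_{j_I}$ not exceeding it. This increases the right side by at most a constant factor; when $\rho_I>R_J$, use $V_I/R_J\le1$. So assume that $M$ is a power of two and $\rho_I=R_{j_I}$. Write $j(t)=j_I$ for $t\in I$, and let $j^\star=\max_Ij_I$.

Call an episode \emph{paid} if it is an exit that used a weight of at least $M$, and \emph{unpaid} otherwise. Level $j$ has at most $X_j/M$ paid episodes by time $\tau$. Let $U_j$ count the unpaid level-$j$ episodes that end at a time $t\le\tau$ with $j(t)\le j$.

Cut each $I$ at the ends of level-$j_I$ episodes, and apply Lemma~\ref{lem:comparator} to each piece. The number of pieces exceeds the number of such ends by at most one, so
\[
-\sum_{t\le\tau}\ip{h_t}{u_t}\le42\sum_I\rho_I(M+P_I)+42\sum_{j\le j^\star}R_j(X_j+MU_j).
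\]
Adding Lemma~\ref{lem:ledger} cancels the terms in $X_j$ and leaves
\begin{equation}\label{eq:charge}
\sum_{t\le\tau}\ip{h_t}{y_t-u_t}\le24\varepsilon\sqrt V+42\sum_I\rho_I(M+P_I)+42M\sum_{j\le j^\star}R_jU_j .
\end{equation}

It remains to bound $U_j$. Fix $j$, and call a maximal run of times with $j(t)>j$ a \emph{gap}. There are at most $\#\{I:j_I>j\}$ gaps. Applying \eqref{eq:count} to the runs between them, the number $Z_j$ of level-$j$ timeouts ending outside the gaps satisfies
\[
Z_j\le1+\#\{I:j_I>j\}+\sum_{I:\,j_I\le j}V_I/R_j^2 .
\]

Consider the nonnegative integer $\Phi=\max\{0,\log_2(M/w_j)\}$, which starts at $\Phi_0=\log_2(M/\varepsilon)$. An unpaid exit lowers $\Phi$ by one, a paid exit leaves it at zero, and a timeout raises it by at most one.

Across a gap $H$ we use a sharper bound. Suppose that $n\ge1$ timeouts end in $H$. Exits never lower the weight, so Lemma~\ref{lem:floor}, applied to the first and last of these timeouts, shows that the weight falls by a factor of at most $16n^2$ across $H$. Let $k=\max_{I\subseteq H}j_I$, so that $k>j$. By \eqref{eq:count}, $n\le4^{k-j}(1+V_H/R_k^2)$. Since $2\log_2(1+x)\le3x$, the increase of $\Phi$ across $H$ is at most
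\[
4+2\log_2n\le8(k-j)+\frac{3V_H}{R_k^2}\le\sum_{I\subseteq H}\Big(8(j_I-j)+\frac{3V_I}{\rho_I^2}\Big).
\]
If no timeout ends in $H$, then $\Phi$ does not increase across $H$.

Because $\Phi\ge0$, the number of unpaid exits outside the gaps is at most $\Phi_0+Z_j$ plus these bounds summed over the gaps. Adding the $Z_j$ timeouts gives
\[
U_j\le\Phi_0+2+\sum_{I:\,j_I\le j}\frac{2V_I}{R_j^2}+\sum_{I:\,j_I>j}\Big(10(j_I-j)+\frac{3V_I}{\rho_I^2}\Big).
\]
Multiply by $R_j=2^j$ and sum over $j\le j^\star$. Summing the geometric series and using $\sum_{i\ge1}i2^{-i}=2$, we obtain
\[
\sum_{j\le j^\star}R_jU_j\le2(\Phi_0+2)\max_I\rho_I+\sum_I\Big(20\rho_I+\frac{7V_I}{\rho_I}\Big).
\]
Substitute this in \eqref{eq:charge} and apply Lemma~\ref{lem:reduction}. The terms $24\varepsilon\sqrt V$ and $44\varepsilon$ are absorbed, because $\varepsilon\le M$, $\rho_I\ge1$, and $\sqrt V\le\sum_I\sqrt{V_I}\le\sum_I(\rho_I+V_I/\rho_I)$.
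\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), apply Proposition~\ref{prop:master} with $\rho_I=\max\{1,M\sqrt{V_I/A_I}\}$, and bound the maximum over $I$ by a sum.

For (a), partition $[1,\tau]$ greedily: an interval that starts at $s$ continues for as long as $\eta_t\in[\eta_s/2,2\eta_s]$. Give this interval $\rho_I=M/\eta_s\ge1$. Then
\[
\rho_I(M+P_I)+\frac{MV_I}{\rho_I}\le\frac{M^2}{\eta_s}+2M\sum_{t,\,t+1\in I}\frac{\|u_{t+1}-u_t\|}{\eta_t}+2\sum_{t\in I}\eta_t\|g_t\|^2 .
\]
Consecutive starting times $s<s'$ satisfy $1/\eta_{s'}\le2|1/\eta_{s'}-1/\eta_s|$. The sum of the right side over all intervals is therefore at most $2B(\eta,u)$. Since $\max_I\rho_I\le M/\min_t\eta_t$, Proposition~\ref{prop:master} gives (a).
\end{proof}

\section{Proofs for the window process and stochastic gradients}

\begin{lemma}\label{lem:prod}
Fix a level of radius $R$ under the window process. Let $w_n$ and $\Gamma_n$ be the weight and gain of its $n^{\text{th}}$ episode. For any $N$ consecutive complete episodes, starting with number $n_1$,
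\[
-\sum_nw_n\Gamma_n\le\frac{3R}\beta,\qquad
\sum_n(1-w_n)\Gamma_n\le\frac R\beta\log\frac1{w_{n_1}}+21RN .
\]
\end{lemma}

\begin{proof}
Let $\theta_n=\beta\Gamma_n/R$. By \eqref{eq:prod}, $-w_n\theta_n\le w_n-w_{n+1}+\lambda_n$. Summing, with $w_{n_1}\le1$ and $\sum_n\lambda_n\le2$, gives the first bound.

The function $F(w)=w-\log w$ decreases on $(0,1]$ and has global minimum $F(1)=1$. Rounding up and capping at one therefore cannot increase it. Since $|\theta_n|\le1/2$, we have $\log(1+\theta_n)\ge\theta_n-\theta_n^2$, and so
\[
F(w_{n+1})\le F\big(w_n(1+\theta_n)\big)\le F(w_n)-(1-w_n)\theta_n+\theta_n^2 .
\]
Sum over $n$ and multiply by $R/\beta$. The second bound follows from $F(w_{n_1})-1\le\log(1/w_{n_1})$ and $R\theta_n^2/\beta\le1145^2\beta R\le21R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Fix a level $j$ and write $R=R_j$. By \eqref{eq:invariant},
\[
\sum_{t\in I}\ip{h_t}{y_t-u_t}=\sum_{k<j}\sum_{t\in I}w_{k,t}\ip{h_t}{o_{k,t}}+\sum_{t\in I}\ip{h_t}{y_t^{(j)}-u_t}.
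\]
At each level, $I$ consists of consecutive complete episodes and at most two fragments of episodes.

\emph{Lower levels.} For $k<j$, the complete episodes contribute at most $3R_k/\beta$ by Lemma~\ref{lem:prod}. Each fragment is a difference of two initial segments, so it contributes at most $2290R_k$ by Lemma~\ref{lem:bounded}(b). The sum over $k<j$ is at most $CR$.

\emph{Fragments at level $j$.} On a fragment $E$, the point $y_t^{(j)}$ has norm at most $43$ and follows SGD with a constant rate of at most $2/R$. By \eqref{eq:identity} and Lemmas~\ref{lem:episode} and~\ref{lem:comparator}, the fragment contributes at most $CR(1+P_E)$.

\emph{Complete episodes at level $j$.} Let $E$ be such an episode, with weight $w$, gain $\Gamma$, $\Delta=\sum_Eh_t$ and $v=\sum_E\|h_t\|^2$. Since $y_t^{(j)}=z_{j,t}-(1-w)o_{j,t}$, Lemma~\ref{lem:bounded}(a), \eqref{eq:identity} and Lemma~\ref{lem:comparator} give
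\[
\sum_{t\in E}\ip{h_t}{y_t^{(j)}-u_t}\le(1-w)\Gamma+\Big(2\|\Delta\|-\frac{\|\Delta\|^2}{2R}\Big)+\frac vR+21RP_E .
\]
For an exit, $\|\Delta\|\ge9.5R$ and the bracket is at most $-26R$. For a timeout, the bracket is at most $2R$, and $R\le v/R$. In both cases the right side is at most
\[
(1-w)\Gamma-21R+24v/R+21RP_E .
\]
Sum over the complete episodes and apply Lemma~\ref{lem:prod}; the terms $21R$ cancel. At most $s$ episodes precede the first complete one in $I$, so its weight is at least $\lambda_s\ge1/(2s^2)$.

Combining the three parts with Lemma~\ref{lem:reduction} yields
\[
\Reg_I(u)\le C\big(R_j(1+\log s+P_I)+V_I/R_j\big)\qquad\text{for every } j\le J .
\]
Choose the largest $R_j\le1/\eta$. If $j<J$, then $V_I/R_j\le2\eta V_I$. If $j=J$, then $V_I/R_j\le1\le1/\eta$. This proves the first claim, and optimizing over $\eta\le1$ gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stochastic}]
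Let $\mathcal E=\sum_{t\in I}\mathbb E[f_t(x_t)-f_t(u_t)]$, which is finite because the iterates are bounded. Convexity and unbiasedness give $\mathcal E\le\mathbb E\,\Reg_I(u)$. Smoothness gives $\|\nabla f_t(x_t)\|^2\le2L(f_t(x_t)-f_t(u_t))$, so $\mathbb EV_I\le2L\mathcal E+\sigma^2|I|$. For any constant $\eta\le M/G$, Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:window} yields
\[
\mathcal E\le C\big(A/\eta+2\eta L\mathcal E+\eta\sigma^2|I|\big).
\]
With this value of $C$, take $\eta=\min\{M/G,\ 1/(4CL),\ \sqrt{A/(\sigma^2|I|)}\}$ and rearrange.
\end{proof}

\section{Implementation details}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Precision.} The vectors $h_t,S,a_j,q_j$ lie on the grid of mesh $\varepsilon\delta4^{-J}$. Under the doubling process, the weights are powers of two and, by Lemma~\ref{lem:floor} with $p_1\ge\varepsilon$, are at least $\varepsilon/(16T^2)$. Under the window process, they are multiples of $\lambda_T$. Hence every stored scalar and coordinate, including those of $y$, is a dyadic rational with $O(\log(dT/\varepsilon))$ bits. All updates can be carried out exactly with a constant number of words per scalar.

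\emph{Checkpoints.} We store $y$, $S$ and $a_0$ in full. For the other checkpoints, we store the differences $a_j-a_{j+1}\in\delta R_j\mathbb Z^d$. The current level-$j$ episode starts within the current level-$(j+1)$ episode, so Lemma~\ref{lem:episode} gives
\[
\|a_j-a_{j+1}\|\le R_j/2+21R_{j+1}+R_{j+1}/2\le44R_j .
\]
The integer vector $(a_j-a_{j+1})/(\delta R_j)$ thus has Euclidean norm at most $88\sqrt d$, and hence $\ell_1$ norm at most $88d$. Writing each coordinate in unary, with a sign bit and a separator, takes at most $90d$ bits. Encoding and decoding take $O(d)$ operations. The same applies to $q_j/\delta$, since $\|q_j\|\le44$ by Lemma~\ref{lem:bounded}. All levels together occupy $O(d\log T)$ bits, which is $O(d)$ words.

The while loop reconstructs $a_1,a_2,\dots$ one at a time. The loop that follows rewrites the differences in decreasing order, starting from the last checkpoint reconstructed. Both need only a constant number of working vectors. Apart from the decisions, an iteration that ends $k$ episodes therefore costs $O(d(k+1))$ operations. Level $j$ ends at most $T/2^j$ episodes, so at most $2T$ episodes end in all, and the total cost is $O(dT)$.

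\emph{Decisions.} For the window process, \eqref{eq:identity} shows that $\Gamma$ is the change over the episode in the scalar
\[
\ip{q_j}{S}+\frac{\|S-a_j\|^2-Q}{2R_j}.
\]
It suffices to store its initial value, at a cost of $O(d)$ operations per episode and $O(1)$ words per level.

For the doubling process, each level stores three numbers for every $k\le J$: the maxima of $p_i$ over the last two complete blocks of length $2^k$, and the suffix maximum $\max_{k'\ge k}4^{-k'-2}m_{k'}(n)$. At the $n^{\text{th}}$ timeout, only the entries for which $2^k$ divides $n$ change. The new block maximum is $p_n$ for $k=0$ and $m_{k-1}(n)$ for $k\ge1$. The cost is therefore $O(1)$ amortized operations per timeout and $O(\log T)$ words per level. Summing over the levels gives the $O(\log^2T)$ term in the memory bound.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:rollback}]
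Identify $\mathbb R^2$ with $\mathbb C$, and choose $c$ with $|c|=1/2$ and $|x_1-c|\ge1/2$. Write $x_t-c=\rho_te^{i\phi_t}$ and set
\[
g_t=(\sin\alpha-i\cos\alpha)\,e^{i\phi_t},\qquad u_t=c-g_t/2\in\K .
\]
This is well defined because $\rho_t$ stays positive. Indeed, the line $x_t+\mathbb Rg_t$ has distance $\rho_t\cos\alpha$ from $c$, and a step on which the projection is active ends on the unit circle, where $\rho_{t+1}\ge1/2$.

We have $\ip{g_t}{x_t-c}=\rho_t\sin\alpha\ge0$. Hence the regret against $(u_t)$ is at least $T/2$. Let $N$ be the number of $t\le T$ with $\rho_t\ge1/2$. The regret against $c$ is at least $N\sin(\alpha)/2\ge N\alpha/4$, so (a) holds if $N\ge\alpha T$. It now suffices to show that $P_{[1,T]}\le\alpha T+N$.

Consider a step with $\rho_{t+1}<1/2$. The projection is inactive, and $g_t$ is orthogonal to $e^{i(\phi_t+\alpha)}$. Taking $\theta_t=\phi_{t+1}-\phi_t\in(\alpha-\pi/2,\alpha+\pi/2)$, we get $\rho_{t+1}\cos(\theta_t-\alpha)=\rho_t\cos\alpha$. The function $\theta\mapsto\log\cos\alpha-\log\cos(\theta-\alpha)$ is convex. It vanishes at $0$ and $2\alpha$, with slopes $-\tan\alpha$ and $\tan\alpha$ respectively. Comparing it with these two tangents gives
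\[
\log(\rho_{t+1}/\rho_t)\ge(|\theta_t|-2\alpha)\tan\alpha .
\]
A maximal run of such steps starts with $\rho\ge1/2$ and ends with $\rho<1/2$, so the left side has a negative sum over the run. The average of $|\theta_t|$ over the run is therefore at most $2\alpha$. Since $|u_{t+1}-u_t|\le|\theta_t|/2$, these steps contribute at most $\alpha T$ to $P_{[1,T]}$. There are at most $N$ other steps, and each contributes at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
Draw $u$ uniformly from the unit ball, and let $g_t$ be a subgradient of $\|\cdot-u\|$ at $x_t$. Then $\sum_t\|x_t-u\|=\Reg_{[1,T]}(u)\le\mathcal R$. So $\|x_t-u\|\le2\mathcal R/T$ for at least half of the iterations, and for some fixed $t$ this event has probability at least $1/2$. The point $x_t$ takes at most $2^b$ values, so comparing volumes gives $2^b(2\mathcal R/T)^d\ge1/2$.
\end{proof}

\end{document}
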